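# A Phase Transition in the Rate-Distortion-Perception Function of Erdős–Rényi Graphs with a Motif Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the lossy compression of a large Erdős–Rényi graph with fixed edge probability $q<1/2$ under Hamming distortion, when the perception constraint concerns the density of a single motif. We express the rate-distortion-perception (RDP) function as a variational problem over graphons. For every connected motif with at least three edges, we locate a phase transition exactly. An explicit curve, which depends on the motif only through its degrees, splits the region where perception affects the Bernoulli RDP function. On the low-distortion side, the two RDP functions agree and every optimal reconstruction is quasirandom. In particular, preserving one motif density there costs as much as preserving the entire distribution of the graph. On the other side the rate is strictly smaller. Just past the curve we give it explicitly, and it is attained by joining a positive fraction of the vertices to all others. The main tool is a sharp inequality for the densities of possibly irregular motifs.

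## I. Introduction

The rate-distortion-perception (RDP) function of Blau and Michaeli [1] measures the cost of compression when the reconstruction must be both accurate and statistically plausible. It is the minimum of $I(X;\hat X)$ subject to a bound on the expected distortion and a constraint on the distribution of $\hat X$. Theis and Wagner [2] showed that, with shared randomness, this minimum is the optimal expected code length up to a logarithmic term. See [3] for a survey.

Vippathalla, Badiu and Coon [4] introduced the RDP function for graphs, motivated by the need to preserve statistics such as motif counts. They computed it for Erdős–Rényi (ER) graphs with a constraint on the edge marginals, and found that the edges can be treated independently.

We ask what happens when the motif itself is constrained. For $q<1/2$, the classical reconstruction has too few edges, and hence too few triangles. A decoder can repair this by adding edges evenly, as in [4], or by inventing a dense structure that the source does not have. Which is cheaper?

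Structure-preserving compression has been studied with a per-vertex distortion in [5], and an extension to motifs was suggested in [6]. The closest results, however, concern the graphon variational problem for large deviations of Chatterjee and Varadhan [7]. Lubetzky and Zhao [8] found its symmetry-breaking boundary for regular motifs. Kenyon, Radin, Ren and Sadun [9] showed that entropy maximizers just above the ER curve generically have two blocks, governed asymptotically by the degrees of the motif. Lim et al. [10] recently obtained two-block optimizers just past the boundary of [8], again for regular motifs.

We borrow several ideas from this literature: Hölder's inequality applied vertex by vertex [8], the classification of the rows of an optimizer [9], the use of quadratic growth at the boundary [10], and the comparison of an entropy cost with an $L^2$ distance [11].

In this work, we answer the question above for every connected motif with at least three edges, regular or not, for every fixed $q<1/2$ and at every perception level. The condition on the number of edges cannot be dropped.

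## II. RDP Function with a Motif Constraint

Fix $0<q<1/2$, and let $G\sim G(n,q)$ and $N=\binom n2$. Let $\Delta(G,\hat G)$ be the number of vertex pairs on which two graphs differ. Logarithms are natural, $h_2$ is the binary entropy, and $\mathrm{kl}(q,x)$ is the divergence of $\mathrm{Bern}(q)$ from $\mathrm{Bern}(x)$.

A *motif* is a fixed simple graph $F$ with $\ell\ge1$ edges and degrees $d_v$. Its density in a bounded symmetric function $W$ on $[0,1]^2$ is
$$t(F,W)=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_v dx_v .$$
A *graphon* is such a function with values in $[0,1]$, and we identify a graph with its step graphon. Since $t(F,G)^{1/\ell}\to q$ in probability, we measure perception on this scale. For $D>0$ and $P\ge0$, define
$$R_F(D,P)=\lim_{\eta\downarrow0}\liminf_{n\to\infty}\frac1N\min_{P_{\hat G|G}} I(G;\hat G),\tag{1}$$
where the minimum is subject to
$$\mathbb E\Delta(G,\hat G)\le ND,\qquad \mathbb P\big(|t(F,\hat G)^{1/\ell}-q|>P+\eta\big)\le\eta .$$
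A sequence of reconstructions is *optimal* if it meets these constraints with $\eta=\eta_n\to0$ and $I(G;\hat G)/N\to R_F(D,P)$. Throughout, $r=(q-P)^+$.

Let $R(D,P)$ be the RDP function of $X\sim\mathrm{Bern}(q)$, with the constraints $\mathbb P(X\ne Y)\le D$ and $|\mathbb P(Y=1)-q|\le P$. By [4], this is the rate per vertex pair when the edge marginals are constrained. Applying its optimal channel to every pair shows that $R_F\le R$. For $P=0$ the output is then exactly $G(n,q)$, so $R(D,0)$ is also the rate of perfect realism.

By [1], $R(D,P)$ equals the classical rate-distortion function outside
$$\mathcal C=\Big\{(D,P):0\le P<q,\ \tfrac{P}{1-2r}<D<2q(1-q)-(1-2q)P\Big\}.$$
In $\mathcal C$, it is attained by $Y\sim\mathrm{Bern}(r)$, with $\alpha=\mathbb P(X=1|Y=0)$ and $\beta=\mathbb P(X=1|Y=1)$ given by
$$\alpha=\frac{D+P}{2(1-r)},\qquad \beta=1-\frac{D-P}{2r}.\tag{2}$$
Thus $R(D,P)=h_2(q)-(1-r)h_2(\alpha)-rh_2(\beta)$. Define $\lambda$ and $s$ by
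$$e^{\lambda+s}=\frac\beta\alpha,\qquad e^{\lambda-s}=\frac{1-\alpha}{1-\beta},\qquad\text{so that}\quad s=\frac12\log\frac{\beta(1-\beta)}{\alpha(1-\alpha)}.\tag{3}$$
The bounds on $D$ in $\mathcal C$ say that $\alpha<\beta$ and $\alpha+\beta<1$, so $\lambda,s>0$ there.

For arbitrary $\lambda\ge0$ and $w\in[0,1]$, let
$$\varphi_\lambda(w)=\min\{I(X;Y)+\lambda\mathbb P(X\ne Y):X\sim\mathrm{Bern}(q),\ Y\sim\mathrm{Bern}(w)\}.$$
For $\lambda>0$ and $0<w<1$, strict convexity shows that the minimizer is the unique coupling with odds ratio $e^{2\lambda}$. By the envelope theorem, its posteriors satisfy (3) with $s=\varphi_\lambda'(w)$. Solving $q=(1-w)\alpha+w\beta$ gives
$$w=\omega_\lambda(s):=q+\frac{q}{e^{\lambda-s}-1}-\frac{1-q}{e^{\lambda+s}-1}.\tag{4}$$
The map $\omega_\lambda:(-\lambda,\lambda)\to\mathbb R$ is a bijection. Expanding it in geometric series shows that $\omega_\lambda'>0$ and $\omega_\lambda'''>0$. Hence $\varphi_\lambda$ extends to a strictly convex function on $\mathbb R$, analytic in $(\lambda,w)$, with $|\varphi_\lambda'|<\lambda$ and with its minimum at $\omega_\lambda(0)<q$.

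### A. Main Results

The following theorem reduces (1) to a problem over graphons. Put
$$\Phi_\lambda(W)=\iint\varphi_\lambda(W(x,y))\,dx\,dy,\qquad L(\lambda)=\min\{\Phi_\lambda(W):t(F,W)\ge r^\ell\}.$$

**Theorem 1.** *For every motif $F$, $D>0$ and $P\geq0$,*
$$R_F(D,P)=\max_{\lambda\ge0}\,[L(\lambda)-\lambda D].\tag{5}$$
*The value is unchanged if $\liminf$ is replaced by $\limsup$ in (1).*

*Proof.* Graphons form a compact space in the cut metric, and $|t(F,W)-t(F,W')|\le\ell\|W-W'\|_\square$ [12]. The functional $\Phi_\lambda$ is lower semicontinuous because $\varphi_\lambda$ is convex. So the minimum $L(\lambda)$ is attained and is left-continuous in the threshold $r^\ell$.

For the converse, fix $\theta>0$. Given a vertex partition, call the set of pairs between two classes, or within one class, a *block*. By the weak regularity lemma [12], $\hat G$ has a partition into at most $k(\theta)$ classes whose graphon of block densities is within $\theta+o(1)$ of $\hat G$ in cut norm. Let $Z$ record this partition and the block densities $w_B$, and let $W_Z$ be that graphon.

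Conditionally on $Z$, let $X_B,Y_B$ indicate whether a uniformly chosen pair of $B$ is an edge of $G,\hat G$. Their means are some $q_B$ and $w_B$. Since $Z$ is a function of $\hat G$, subadditivity and concavity of entropy give
$$H(G|\hat G)\le\mathbb E\sum_B|B|\,H(X_B|Y_B).$$
There are at most $4^n$ possible blocks, so Hoeffding's inequality gives $\mathbb E\sum_B|B||q_B-q|=O_\theta(n^{3/2})$. The minimum of $\lambda\mathbb P(X\neq Y)-H(X|Y)$ over couplings is uniformly continuous in the two marginals. Therefore
$$\frac1N\big[I(G;\hat G)+\lambda\mathbb E\Delta(G,\hat G)\big]\ge\mathbb E\Phi_\lambda(W_Z)-o(1).\tag{6}$$
With probability at least $1-\eta$, we have $t(F,W_Z)\ge r^\ell-\ell(\eta+\theta)-o(1)$. As $\Phi_\lambda\ge0$, letting $n\to\infty$ and then $\theta,\eta\to0$ proves "$\ge$" in (5).

For achievability, let $\bar R$ be (1) with $\limsup$. It is bounded, convex and non-increasing in the distortion. So some $\lambda\ge0$ satisfies $\bar R(D)+\lambda D=\inf_{D'}[\bar R(D')+\lambda D']$.

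Let $W$ attain $L(\lambda)$. We may assume that $t(F,W)\le q^\ell$. Indeed, for $\lambda=0$ take $W\equiv q$, and otherwise move $W$ linearly toward the constant $\omega_\lambda(0)^+$, which does not increase $\Phi_\lambda$. Draw independent uniform labels $U_i$, and pass pair $ij$ through the channel attaining $\varphi_\lambda(W(U_i,U_j))$. Then $\hat G$ is a $W$-random graph, so $t(F,\hat G)\to t(F,W)$ in probability. Since $I(G;\hat G)\le I(G;\hat G|U)$, we get $\bar R(D)+\lambda D\le L(\lambda)$. ∎

**Corollary 1.** *If $F$ is $d$-regular, then $R_F(D,P)=0$ if and only if $D\ge q+(1-2q)r^d$.*

*Proof.* Call the right-hand side $D_0$. The indicator of $[0,r^{d/2}]^2$ shows that $L(\lambda)\le\lambda D_0$. Conversely, $t(F,W)\le(\int W^d)^{\ell/d}$ by [8, Cor. 3.2], so every feasible $W$ has $\int W\ge r^d$. Pinsker's inequality gives $\varphi_\lambda(w)\ge\lambda(q+(1-2q)w)-\lambda^2/8$. Hence $L(\lambda)\ge\lambda D_0-\lambda^2/8$, and (5) applies. ∎

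So inventing structure can pay. To determine when it does, define
$$\Gamma_F(r)=\frac r{2\ell}\sum_v\big(r^{-d_v}-1\big)-(1-r).$$
This is positive whenever some $d_v\ge2$. For the triangle it equals $(1-r)^2/(2r)$.

**Lemma 1.** *Fix $0\le P<q$. As $D$ increases through $\mathcal C$, the ratio $s/\mathrm{kl}(q,\beta)$ increases strictly from $0$ to $\infty$.*

*Proof.* Put $z=\beta-\alpha$, so that $\alpha=q-rz$ and $\beta=q+(1-r)z$. Then $D$ decreases as $z$ runs through $(0,\frac{1-2q}{1-2r})$. Differentiating in $z$,
$$2(1-r)^2\frac{s'}{\mathrm{kl}(q,\beta)'}=\frac{1-2q}z-2(1-2r)+r\cdot\frac{1-\alpha-\beta}{\alpha}\cdot\frac{1-2\alpha}{1-\alpha}.$$
The factor $(1-\alpha-\beta)/\alpha$ is positive, non-increasing and at most $(1-2q)/q$. So the derivative of the right-hand side is at most $(1-2q)[-z^{-2}+r^2/(q(1-\alpha)^2)]$, which is negative because $z<1-\alpha$.

Both $s$ and $\mathrm{kl}(q,\beta)$ vanish at $z=0$. By the monotone form of l'Hôpital's rule, their ratio decreases strictly in $z$, starting from $\infty$. At the other endpoint, $s\to0$ if $P>0$. If $P=0$, then $s$ stays bounded and $\mathrm{kl}(q,\beta)\to\infty$. ∎

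When $\Gamma_F(r)>0$, there is thus a unique *critical distortion* $D_F(P)$ at which
$$\boxed{\ \mathrm{kl}(q,\beta)=\frac{\Gamma_F(r)}2\log\frac{\beta(1-\beta)}{\alpha(1-\alpha)}\ }\tag{7}$$
with $\alpha,\beta$ as in (2). Partition $\mathcal C$ into
$$\mathcal C_1=\{(D,P)\in\mathcal C:D\le D_F(P)\},\qquad\mathcal C_2=\mathcal C\setminus\mathcal C_1 .$$
Equivalently, $\mathcal C_1$ is the part of $\mathcal C$ where $\mathrm{kl}(q,\beta)\ge s\Gamma_F(r)$.

The *hub graphon* $W_{\varepsilon,w}$ equals $1$ if $\min(x,y)<\varepsilon$, and $w$ otherwise. Let $w(\varepsilon)\in[0,r]$ solve the polynomial equation $t(F,W_{\varepsilon,w})=r^\ell$, when a solution exists.

**Theorem 2.** *Let $0<q<1/2$ and $D>0$, and let $F$ be connected with at least three edges.*

1. *If $(D,P)\notin\mathcal C$, then $R_F(D,P)=R(D,P)$ is the classical rate-distortion function.*
2. *If $(D,P)\in\mathcal C_1$, then $R_F(D,P)=R(D,P)$. Every optimal sequence is quasirandom: $t(F',\hat G)\to r^{|E(F')|}$ in probability for every motif $F'$.*
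3. *If $(D,P)\in\mathcal C_2$, then $R_F(D,P)<R(D,P)$. Moreover, there is $\zeta=\zeta(F,q,P)>0$ such that, for $D_F(P)<D<D_F(P)+\zeta$,*
$$R_F(D,P)=\min_\varepsilon\,(1-\varepsilon)^2R\left(\frac{D-(1-q)(2\varepsilon-\varepsilon^2)}{(1-\varepsilon)^2},\ q-w(\varepsilon)\right).\tag{8}$$
*The minimum is over those $\varepsilon\ge0$ for which $w(\varepsilon)$ exists and the first argument is nonnegative. It is attained at some $\varepsilon>0$.*

*Proof.* See Section III. ∎

The scheme behind (8) declares about $\varepsilon n$ vertices adjacent to everything, regardless of the source, and uses a Bernoulli RDP code on the remaining pairs. In $\mathcal C_1$, neither this nor any other invented structure helps.

**Corollary 2.** *For $F$ as in Theorem 2 and $0<D<2q(1-q)$, preserving the density of $F$ costs as much as perfect realism if and only if $D\le D_F(0)$. As $q\to0$,*
$$D_F(0)=q^{(1+o(1))\Gamma_F(q)/2}.$$

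*Proof.* The first claim is the case $P=0$ of Theorem 2. For $x=D/(2q)\le1/2$, we have $s=\frac12\log\frac1q+O(1)$ and $\mathrm{kl}(q,\beta)=(1-q)\log\frac1x+O(1)$. Since $\Gamma_F(q)\to\infty$, the root of (7) lies in this range for small $q$, and the estimate follows. ∎

For the triangle, $D_F(0)\approx0.136$ at $q=1/4$ and $D_F(0)\approx0.001$ at $q=1/10$. As $q\to0$, it is $q^{(1+o(1))/(4q)}$.

The converse in part 2 rests on the following inequality. For $M\ge2$, put
$$c_j=\frac{(M^j-1)/j-(M-1)}{(M-1)^2},\qquad K_F=\frac1{2\ell}\sum_v d_vc_{d_v}.$$

**Theorem 3.** *Let $F$ be connected with at least three edges, and let $M\ge2$. If $V:[0,1]^2\to[0,M]$ is symmetric and $t(F,V)\ge1$, then*
$$\int(V-1)+K_F\int(V-1)^2\ge0 .$$
*The constant $K_F$ cannot be decreased.*

*Proof.* See Section IV. ∎

## III. Proof of Theorem 2

Part 1 holds because $R_F$ lies between the classical rate-distortion function and $R$.

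Now fix $(D,P)\in\mathcal C$, with $\lambda,s$ as in (3). For every $\lambda'\ge0$,
$$L(\lambda')-\lambda'D\le\varphi_{\lambda'}(r)-\lambda'D\le R(D,P).\tag{9}$$
The second inequality is strict unless $\lambda'=\lambda$, since the coupling (2) is optimal only for that multiplier. By Theorem 1,
$$R_F(D,P)=R(D,P)\iff L(\lambda)=\varphi_\lambda(r).\tag{10}$$

We first show that $\varphi_\lambda$ lies above a parabola that meets it at $r$ and at $1$.

**Lemma 2.** *Let $\kappa=\mathrm{kl}(q,\beta)/(1-r)^2$ and*
$$g(w)=\varphi_\lambda(w)-\varphi_\lambda(r)-s(w-r)-\kappa(w-r)^2 .$$
*Then $g(r)=g(1)=0$ and $g>0$ elsewhere on $[0,1]$. Also, $g''(r)>0$ and $g'(1)<0$.*

*Proof.* By (3), the quantity $\log\frac{P_{X|Y}(x|y)}{P_X(x)}+\lambda\mathbf 1(x\ne y)-sy$ does not depend on $y$. Its mean is $\varphi_\lambda(r)-sr$. Computing this mean with $y=0$ and with $y=1$ gives
$$\varphi_\lambda(r)-sr=\varphi_\lambda(0)-\mathrm{kl}(q,\alpha)=\varphi_\lambda(1)-s-\mathrm{kl}(q,\beta).\tag{11}$$
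So $g(1)=0$ and $g(0)=\mathrm{kl}(q,\alpha)-\kappa r^2$. Next,
$$\frac{\mathrm{kl}(q,x)}{(x-q)^2}=\int_0^1\frac{u\,du}{z_x(1-z_x)},\qquad z_x=q+u(x-q).$$
As $z_\alpha<z_\beta$ and $z_\alpha+z_\beta<1$, the integral is larger at $x=\alpha$ than at $x=\beta$. Since $(q-\alpha)/r=(\beta-q)/(1-r)$, this says that $g(0)>0$.

Now consider $g$ on all of $\mathbb R$. We have $g''=1/\omega_\lambda'(\varphi_\lambda')-2\kappa$ and $\omega_\lambda'''>0$. Counting multiplicities, $g''$ therefore has at most two zeros, and $g$ has at most four. There is a double zero at $r$ and a zero at $1$. There is also a negative zero, because $g(0)>0$ and $g(w)\to-\infty$ as $w\to-\infty$. These are all the zeros, with exactly these multiplicities, and the claims follow. ∎

**The region $\mathcal C_1$.** Take $M=1/r>2$, so that $\Gamma_F(r)=K_F(1-r)^2/r$. The condition for $\mathcal C_1$ becomes $\kappa r\ge sK_F$. If $t(F,W)\ge r^\ell$, then Theorem 3 applied to $V=W/r$ gives
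$$\Phi_\lambda(W)-\varphi_\lambda(r)=sr\int(V-1)+\kappa r^2\int(V-1)^2+\int g(W)\ \ge\ \int g(W)\ \ge\ 0.\tag{12}$$
By (10), $R_F=R$.

Suppose that the left side of (12) tends to zero along a sequence of feasible graphons. Then $\int g(W)\to0$, so $\int(r-W)^+\to0$. The identity in (12) then forces
$$\|W-r\|_2\to0.\tag{13}$$
In particular, the constant $r$ is the only minimizer.

By compactness, for each $\gamma>0$ there is $c>0$ such that $\Phi_\lambda(W)\ge L(\lambda)+c$ whenever $t(F,W)\ge r^\ell-c$ and $\|W-r\|_\square\ge\gamma$. Apply (6) to an optimal sequence and let $\theta\to0$. This shows that $\|\hat G-r\|_\square\to0$ in probability, and proves part 2.

**The region $\mathcal C_2$.** Let
$$f_\lambda(\varepsilon)=\Phi_\lambda(W_{\varepsilon,w(\varepsilon)})=(1-\varepsilon)^2\varphi_\lambda(w(\varepsilon))+(2\varepsilon-\varepsilon^2)\varphi_\lambda(1).$$
At $(\varepsilon,w)=(0,r)$, the partial derivatives of $t(F,W_{\varepsilon,w})$ are $r^\ell\sum_v(r^{-d_v}-1)$ and $\ell r^{\ell-1}$. Using (11),
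$$w'(0)=-2(\Gamma_F(r)+1-r),\qquad f_\lambda'(0)=2\big[\mathrm{kl}(q,\beta)-s\Gamma_F(r)\big].\tag{14}$$
In $\mathcal C_2$ we have $f_\lambda'(0)<0$, so (10) gives $R_F<R$.

**Proof of (8).** Let $\lambda_c,s,\kappa,g$ now refer to $D_c=D_F(P)$, so that $\kappa r=sK_F$. Let $W$ attain $L(\lambda)$. All $o(1)$ terms are as $\lambda\to\lambda_c$, uniformly in $W$ and, outside null sets, in the points considered. Since $\varphi_\lambda\to\varphi_{\lambda_c}$ uniformly on $[0,1]$, (13) gives $\|W-r\|_2=o(1)$. We show that $W$ is a hub graphon.

*Step 1: optimality conditions.* Let $t_v(x)$ be the density of $F$ with $v$ pinned at $x$. Let $J(x,y)$ be half the sum, over ordered adjacent pairs $(u,v)$, of the density of $F-uv$ with $u,v$ pinned at $x,y$.

We may simultaneously move $W$ linearly toward another graphon and perturb the density of the vertex measure by a bounded function of mean zero. The resulting first-order changes $(\dot\Phi,\dot t)$ form a convex set, which avoids the quadrant $\dot\Phi<0<\dot t$. Moving toward the constant $1$ gives $\dot t>0$. By separation, there is $\mu\ge0$ such that $\dot\Phi\ge\mu\dot t$ for all these perturbations. Hence:

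- (a) $W(x,y)$ minimizes $\varphi_\lambda(w)-\mu J(x,y)w$ over $w\in[0,1]$.
- (b) $\int\varphi_\lambda(W(x,y))\,dy-\frac\mu2\sum_vt_v(x)$ does not depend on $x$.

*Step 2: every row is nearly constant.* Let $m(x)=\int W(x,y)\,dy$. In a pinned density, a factor with both ends free can be replaced by $r$ at a cost of $o(1)$. Thus $t_v(x)=r^\ell(m(x)/r)^{d_v}+o(1)$.

For $y$ in a set $\mathcal Y$ of measure $1-o(1)$, we have $\|W(y,\cdot)-r\|_1=o(1)$. For such $y$ and all $x$,
$$J(x,y)=\tau(m(x))+o(1),\qquad\tau(w):=\frac{r^{\ell-1}}2\sum_vd_v(w/r)^{d_v-1}.$$
Applying (a) at typical pairs gives $\mu\to\mu_c:=s/(\ell r^{\ell-1})$. The minimizer in (a) is a uniformly Lipschitz function of $\mu J$. So each row is nearly constant on $\mathcal Y$, and $\|W(x,\cdot)-m(x)\|_1=o(1)$.

*Step 3: there are two kinds of rows.* Put
$$\psi(w)=\varphi_{\lambda_c}(w)-\varphi_{\lambda_c}(r)-\frac{sr}{2\ell}\sum_v\big((w/r)^{d_v}-1\big),$$
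so that $\psi'=\varphi_{\lambda_c}'-\mu_c\tau$. Comparing row $x$ with a row of $\mathcal Y$ in (b) gives $\psi(m(x))=o(1)$.

For $0\le z\le M$, we have $(z^j-1)/j\le z-1+c_j(z-1)^2$, with equality at $1$ and $M$; see (15) below. Hence $\psi\ge g$ on $[0,1]$, with equality at $r$ and $1$. By Lemma 2, every $m(x)$ is within $o(1)$ of $r$ or of $1$. Moreover, $\psi''(r)>0$ and $\psi'(1)<0$.

Let $S$ be the set of rows near $1$. All rows are now $L^1$-close to $r$ or $1$, so $J(x,y)\ge\tau(1)-o(1)$ for $x\in S$ and all $y$. Since $\psi'(1)<0$, condition (a) gives $W(x,y)=1$ there. For $x,y\notin S$, we have $J=\tau(r)+o(1)$. Hence $W=r+o(1)$ and $\varphi_\lambda'(W)=\mu J$ on $S^c\times S^c$.

*Step 4: the rows outside $S$ coincide.* For $x,x'\notin S$, let $h=W(x,\cdot)-W(x',\cdot)$, which vanishes on $S$. Take $y\notin S$, and telescope $J(x,y)-J(x',y)$ over the edges at the first pinned vertex. Each term integrates $h$ against a pinned density that equals $r^{\ell-2}+o(1)$ on $S^c$. The total weight of the terms is $\frac12\sum_vd_v(d_v-1)$. So
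$$|J(x,y)-J(x',y)|\le(\tau'(r)+o(1))\|h\|_\infty .$$
Together with $\varphi_\lambda'(W)=\mu J$, this gives $(\psi''(r)-o(1))\|h\|_\infty\le0$. Thus $h=0$, and by symmetry $W$ is constant on $S^c\times S^c$.

Up to relabelling, $W=W_{\varepsilon,w}$ with $\varepsilon=o(1)$. As $\varphi_\lambda'(w)>0$, the constraint is tight, and $w=w(\varepsilon)$.

*Step 5: from $\lambda$ to $D$.* By (14), $f_{\lambda_c}'(0)=0$. By (12), $f_{\lambda_c}(\varepsilon)-f_{\lambda_c}(0)\ge(1-\varepsilon)^2g(w(\varepsilon))$. Since $g''(r)>0$ and $w'(0)\ne0$, we get $f_{\lambda_c}''(0)>0$. For $\lambda$ near $\lambda_c$, the function $f_\lambda$ is therefore strictly convex on a fixed interval $[0,\varepsilon_0]$. Its minimizer $\varepsilon(\lambda)$ is continuous in $\lambda$. So is the distortion $D(\lambda)$ of the corresponding scheme, and $D(\lambda_c)=D_c$.

The number $D(\lambda)$ is a supergradient of the concave function $L$ at $\lambda$, so it is non-increasing in $\lambda$. By (9), only $\lambda_c$ attains the maximum in (5) at $D_c$. Hence $D(\lambda)>D_c$ for $\lambda<\lambda_c$, and these values cover an interval $(D_c,D_c+\zeta)$.

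At $D=D(\lambda)$, the quantity $L(\lambda)-\lambda D$ is $(1-\varepsilon)^2$ times the mutual information of a coupling that is feasible for the term $\varepsilon=\varepsilon(\lambda)$ of (8). This proves "$\ge$" in (8).

Conversely, the optimal coupling for any term of (8) has output mean $\tilde w\ge w(\varepsilon)$. So $W_{\varepsilon,\tilde w}$ is feasible, and that term bounds $L(\lambda')-\lambda'D$ from above for all $\lambda'$. This proves "$\le$". Finally, the term $\varepsilon=0$ equals $R(D,P)>R_F(D,P)$, so it is not the minimum. ∎

## IV. A Sharp Inequality for Motif Densities

In this section, we prove Theorem 3. For sharpness, take $r=1/M$ and $V=W_{\varepsilon,w(\varepsilon)}/r$. By the first formula in (14), the two integrals are $-2\varepsilon K_F(M-1)^2+O(\varepsilon^2)$ and $2\varepsilon(M-1)^2+O(\varepsilon^2)$.

For the inequality, write
$$\sigma=\int V=1-\delta,\qquad\nu=\int(V-\sigma)^2,\qquad Q=\delta^2+\nu,\qquad A_j=\int V^j .$$
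Suppose, for a contradiction, that $t(F,V)\ge1$ and $K_FQ<\delta$. Then $0<\delta<1$.

Let $C_j(x)=\sum_{i=0}^{j-2}(i+1)x^iM^{j-2-i}$, so that $C_j(1)=jc_j$. Polynomial division gives, for $x\geq0$ and $0\le z\le M$,
$$z^j\le x^j+jx^{j-1}(z-x)+C_j(x)(z-x)^2,\tag{15}$$
with equality at $z=M$. Taking $x=\sigma$ and $x=1$,
$$A_j\le\sigma^j+C_j(\sigma)\nu,\qquad (A_j-1)/j\le-\delta+c_jQ.\tag{16}$$
We have $c_1=0$ and $c_2=1/2$. Since $M\ge2$, we also have $c_3\ge4/3$, $c_4\ge11/4$, and $c_j\ge j-1$ for $j\ge5$.

### A. Motifs Other Than Paths

From each leaf of $F$, follow vertices of degree two until a vertex of degree at least three is reached. These pendant paths are edge-disjoint, so there are at most $\sum_{d_v\ge3}d_v$ leaves. Hence $\sum_vd_v(c_{d_v}-\frac12)\ge0$, that is, $K_F\ge1/2$. It follows that $A_2=1-2\delta+Q<1$.

Say that an edge has type $(a,b)$ if its ends have degrees $a\ge b$. Define
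$$T_{a,b}=\int\Big(\int V(x,y)^b\,dy\Big)^{a/b}dx .$$
Integrate out the vertices of $F$ in order of increasing degree. At each vertex $v$, apply Hölder's inequality with equal exponents to the $d_v$ factors containing $x_v$. This gives
$$t(F,V)\le\prod_{\text{edges}}T_{a,b}^{1/a}.\tag{17}$$

**Lemma 3.** *Let $\chi_{2,1}=1$, $\chi_{a,2}=-1$ for $a\ge3$, and $\chi_{a,b}=0$ otherwise. If $0<A_2<1$, then for all integers $a\ge b\ge1$,*
$$\frac1a\log T_{a,b}\le-\delta+\frac{c_a+c_b}2Q+\frac{\chi_{a,b}}4\delta^2.\tag{18}$$

A pendant path that begins with an edge of type $(2,1)$ ends with an edge of type $(a,2)$, $a\ge3$. So the sum of $\chi$ over the edges is at most zero. By (17) and (18), $\log t(F,V)\le\ell(-\delta+K_FQ)<0$, which is the desired contradiction.

*Proof of Lemma 3.* Write $T=T_{a,b}$ and $k=a/b$. If $a=b$, then $T=A_a$ and (16) suffices. Assume now that $a>b$. Apart from one case that we settle directly, we first show that
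$$T\le\sigma^a+\tfrac12\big(C_a(\sigma)+ac_b\big)\nu.\tag{19}$$

*The case $1<k<2$.* Latała and Oleszkiewicz [13, Lemma 5] proved that a bounded nonnegative $Z$ on a product of two probability spaces satisfies
$$\mathbb E(\mathbb E_1Z)^k+\mathbb E(\mathbb E_2Z)^k\le\mathbb EZ^k+(\mathbb EZ)^k\qquad(1\le k\le2),$$
where $\mathbb E_i$ averages over the $i$th coordinate. With $Z=V^b$, this reads $2T\le A_a+A_b^k$.

If $A_b\le1$, then $A_b^k\le\sigma^a+k(A_b-\sigma^b)$, and (16) gives (19). If $A_b>1$, then $b\ge3$. Put $B=A_b^k$, so that $1<B\le A_a$. Then
$$\log T\le\log B+\frac{A_a-B}2\le\frac{\log B}2+\frac{A_a-1}2\le\frac{k(A_b-1)+(A_a-1)}2,$$
and (16) gives (18) directly.

*The case $k\ge2$.* Put $U=V-\sigma$ and
$$Y=(V^b-\sigma^b)\frac{M-\sigma}{M^b-\sigma^b},\qquad Y_x=\int Y(x,y)\,dy .$$
The value of $Y$ lies between $0$ and $U$, so $(Y-U)^2\le U^2-Y^2$. Since $\int U=0$, this gives $(\int Y)^2\le\nu-\int Y^2$. Expanding $\iint(Y-Y_x-Y_y+\int Y)^2\ge0$ and using symmetry,
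$$2\int Y_x^2\,dx\le\int Y^2+\Big(\int Y\Big)^2\le\nu .$$

The function $z^k$ has a non-decreasing second derivative. On $[0,M^b]$, it therefore lies below the parabola that is tangent to it at $\sigma^b$ and meets it at $M^b$. At $z=\int V(x,y)^b\,dy$, this bound reads
$$z^k\le\sigma^a+k\sigma^{a-b}(z-\sigma^b)+\big[C_a(\sigma)-k\sigma^{a-b}C_b(\sigma)\big]Y_x^2,$$
where the bracket is nonnegative. Integrating and using (16),
$$T\le\sigma^a+\tfrac12\big[C_a(\sigma)+k\sigma^{a-b}C_b(\sigma)\big]\nu,$$
which implies (19).

*From (19) to (18).* For $u\ge0$, we have $\log T\le(1+u)(T-1)+u^2/2$. So it suffices to find $u\ge0$ with
$$(1+u)(C_a(\sigma)+ac_b)\le C_a(1)+ac_b\tag{20}$$
and
$$\Xi:=\frac{(1+u)(\sigma^a-1)+u^2/2+a\delta}{\delta^2}\le\frac{a(c_a+c_b)}2+\frac{a\chi_{a,b}}4.\tag{21}$$
The choice $u=0$ satisfies (20) and gives $\Xi\le a(a-1)/2$. This settles $(a,b)=(2,1)$ and all cases with $b\ge3$. For $b\le2<a$, the right side of (21) is $C_a(1)/2$, so $u=0$ also works whenever $c_a\ge a-1$. Two cases remain.

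- *$a=4$, $b\le2$ and $C_4(1)<12$.* Take $u=\delta/4$. Then (20) holds because $C_4(1)-C_4(\sigma)\ge4\delta$ and $C_4(\sigma)+4c_b<14$. Also,
$$\Xi=5-\tfrac52\delta+\tfrac14\delta^3+\tfrac1{32}<\tfrac{11}2\le C_4(1)/2 .$$

- *$a=3$ and $b\le2$.* Here $C_3(\sigma)=M+2\sigma$. Take $u=j\delta$ with $j=4/(2M+7)\le4/11$, which satisfies (20). Then
$$\Xi=3-3j+\tfrac12j^2+(3j-1)\delta-j\delta^2\le3.08-3j .$$
Since $3j+1/j\ge3.84$ on $(0,4/11]$, this is less than $1/j-3/4=C_3(1)/2$. ∎

### B. Paths

Let $F$ be a path with $\ell\ge3$ edges. Then $K_F=(\ell-1)/(2\ell)$, and our assumption reads
$$\Lambda:=\ell(K_FQ-\delta)=\sigma+\tfrac{\ell-1}2(A_2+1)-\ell<0 .$$
In particular, $A_2<2$.

Expand the constant function $1$ in an orthonormal eigenbasis of the operator with kernel $V$. Let $\xi_i$ be the eigenvalues and $p_i$ the squared coefficients. Then
$$\sum p_i=1,\qquad\sigma=\sum p_i\xi_i,\qquad A_2=\sum\xi_i^2,\qquad t(F,V)=\sum p_i\xi_i^\ell\geq1 .$$
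As $V\ge0$, the largest eigenvalue $\xi_1$ is the operator norm, so $\xi_1\ge1$. From $A_2<2$, we get $|\xi_i|<1$ and $\xi_1+|\xi_i|<2$ for $i\ge2$. In particular, $p_1>0$.

Put $\pi=1-p_1$ and $\rho=\sum_{i\ge2}p_i(\xi_i^\ell)^+\in[0,\pi]$. Then $\xi_1^\ell\ge(1-\rho)/(1-\pi)$. Using $\xi_1^2+1\ge2\xi_1$,
$$\Lambda\ge\Big[(\ell-\pi)\Big(\frac{1-\rho}{1-\pi}\Big)^{1/\ell}-\ell\Big]+\sum_{i\ge2}\Big(p_i\xi_i+\frac{\ell-1}2\xi_i^2\Big).$$
The bracket is concave in $\rho$ and equals $-\pi$ at $\rho=\pi$. At $\rho=0$ it is at least $\pi^2/3$, because
$$\log\Big(1-\frac\pi\ell\Big)-\frac1\ell\log(1-\pi)\ge\frac{(\ell-1)\pi^2}{2\ell^2}.$$
So the bracket is at least $\pi^2/3-4\rho/3$. Since $\sum_{i\ge2}p_i^2\le\pi^2$, we reach the contradiction $\Lambda\ge0$ once we show that, for $(p,\xi)=(p_i,\xi_i)$ with $i\ge2$,
$$p\xi+\tfrac{\ell-1}2\xi^2-\tfrac43p(\xi^\ell)^+\ge-p^2/3 .$$

- If $\xi\ge0$, the left side is nonnegative.
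- If $\xi<0$ and $\ell$ is odd, it is at least $p\xi+\xi^2\ge-p^2/4$.
- If $\xi<0$ and $\ell$ is even, then $0\le\sigma\le(1-p)\xi_1-p|\xi|$. This gives $p|\xi|\le\xi_1|\xi|/(\xi_1+|\xi|)\le1/2$. As $\ell\geq4$, the left side is at least $p\xi+\frac56\xi^2\ge-\frac3{10}p^2$.

This completes the proof of Theorem 3. ∎

**Remark.** The path with two edges is a true exception. Take $V=1-\delta+u(x)+u(y)$, where $\delta$ is small and $u=\pm\sqrt{2\delta-\delta^2}$ has mean zero. Then $t(F,V)=1$ and $K_FQ-\delta=-\delta^2/4$, so Theorem 3 fails.

Part 2 of Theorem 2 fails as well. Let $P=0$ and $\beta-\alpha=\gamma(1-2q)$, and let $q\uparrow1/2$ with $\gamma$ fixed. By (3) and (4), $s\sim2\gamma(1-2q)^2$ and $\varphi_\lambda''\sim4\gamma^2(1-2q)^2$ uniformly on $[0,1]$. Hence
$$\frac{\mathrm{kl}(q,\beta)}{s\Gamma_F(q)}\to2\gamma,\qquad\frac{\Phi_\lambda(qV)-\varphi_\lambda(q)}{sq}\to\frac\gamma2Q-\delta .$$
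For $\gamma$ slightly above $1/2$, we thus obtain points of $\mathcal C_1$ at which $R_F<R$.

## V. Conclusion

In this work, we have determined exactly when a motif constraint on an ER graph with fixed $q<1/2$ is cheaper than the corresponding edge constraint, for every connected motif with at least three edges. The boundary is given by (7), and just past it the optimal rate is attained by planting hubs. In the rest of $\mathcal C_2$ we have the variational formula (5), but no closed form in general. The boundary for the two-edge path also remains open. So does the case $q>1/2$, which does not reduce to ours because complementation changes the motif constraint.
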